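# THE OPTIMAL ORDER OF SINGLE-KERNEL QUASI-INTERPOLATION ON THE TORUS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurate a quasi-interpolant built from the translates of one kernel can be when the kernel, the centers, and the weights are all free. For Hilbert spaces on the torus defined by monotone Fourier weights with a mild decay, an explicit formula gives the number of centers needed for a worst-case $L^2$ error of order $\varepsilon$, up to a power of $\ln(1/\varepsilon)$. Equal weights suffice at an extra cost of $\varepsilon^{-\delta}$ for any $\delta>0$. This rests on an existence theorem for point sets that integrate a hyperbolic cross almost exactly and otherwise behave like random points.

For mixed smoothness $\alpha>1/2$ in any dimension $d\ge2$, the optimal convergence exponent is exactly $\alpha(2\alpha+1)/(4\alpha+1)$. Randomizing the centers does not improve it if the kernel is fixed and the weights sum to one. Halton points and digital nets with nonnegative weights cannot exceed the smaller exponent $\alpha/2$. The lower bound extends to rational quasi-interpolants whose denominator is bounded by a fixed multiple of its mean. Without that restriction, and with signed weights, the rational form can imitate every linear sampling algorithm that reproduces constants, using twice as many centers.

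**Key words.** quasi-interpolation, optimality, mixed smoothness, (quasi-)Monte Carlo method, hyperinterpolation, vector balancing

**AMS subject classifications.** 41A25, 41A63, 65C05, 65D15, 65D32

## 1. Introduction.

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and suppose that a function $f$ has been sampled at centers $t_1,\dots,t_N\in\mathbb T^d$. Given a real continuous kernel $\psi$ and real weights $\omega_j$, we consider the quasi-interpolant and its rational form,

$$Qf(x):=\sum_{j=1}^N\omega_jf(t_j)\psi(x-t_j),\qquad Q^*f(x):=\frac{Qf(x)}{Q1(x)}.\tag{1.1}$$

The latter is defined when $Q1$ has no zeros. The kernel may depend on $N$, so any scale parameter is included in $\psi$. Our subject is the best accuracy attainable by (1.1).

Gao, Fasshauer, Sun, and Zhou [12] analyzed these schemes as discretized convolutions. For Sobolev smoothness $m$ on a bounded domain, they obtained the interior orders $N^{-m/(2m+d)}$ with random centers and $(\ln^dN/N)^{m/(m+d)}$ with low-discrepancy centers. They tested the schemes on Halton points in seven and eight dimensions, and suggested lattice rules and digital nets as a route to faster convergence. Their optimality theorem concerns a quadratic functional for fixed centers and kernel. It leaves open how far the convergence order can be improved.

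In many variables, the natural test case is the space of mixed smoothness $\alpha$. For $\alpha=1$ its norm is equivalent, on periodic functions, to the $L^2$ version of the Hardy–Krause variation used in [12]. General sampling algorithms attain the exponent $\alpha$ on this space [10, 11]. Sparse grid quasi-interpolants [11, 13] combine many kernels, as do multiple lattice algorithms [5], while median lattice algorithms [17] are nonlinear.

Less is known about the form (1.1). Sun [19] studied it for random centers and ANOVA kernels. When $\psi$ is a Dirichlet kernel, $Q$ is the hyperinterpolation operator of Sloan [18], whose quasi-Monte Carlo (QMC) version was studied by An, Cai, and Goda [1]. It includes the lattice algorithm of Kuo, Sloan, and Woźniakowski [15], which has exponent $\alpha/2$. Byrenheid, Kämmerer, Ullrich, and Volkmer [4] showed that no algorithm on a rank-1 lattice does better in the worst case. Cai, Goda, and Kazashi [6] randomized the lattice and reached the root mean squared order $N^{-\kappa+\delta}$, where

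$$\kappa:=\frac{\alpha(2\alpha+1)}{4\alpha+1},\qquad\text{that is,}\qquad\frac1\kappa=\frac1\alpha+\frac1{\alpha+1/2}.\tag{1.2}$$

They proved a lower bound of order $N^{-\alpha/2-1/2}$ for their algorithm and left the gap open. To our knowledge, no deterministic scheme (1.1) was known to beat the exponent $\alpha/2$, and no lower bound for arbitrary centers excluded the exponent $\alpha$.

In this article we determine the worst-case $L^2$ complexity of $Q$ for all spaces given by admissible Fourier weights (Definition 2.1). It is the explicit quantity $\mathcal N(\varepsilon)$ in (2.2), up to logarithmic factors and a constant factor in $\varepsilon$. For mixed smoothness $\alpha>1/2$ and $d\ge2$, the optimal exponent turns out to be exactly $\kappa$. Since $\alpha/2<\kappa<\alpha/2+1/8$, the loss of about half the smoothness, known for lattices, belongs to the form of $Q$ itself. The same lower bound holds for random centers with a fixed kernel and weights summing to one, which closes the gap in [6].

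The exponent $\kappa$ is attained by deterministic centers with equal weights. Halton points and digital nets, scrambled or not, cannot serve: with nonnegative weights they are limited to $\alpha/2$. We therefore prove the existence of a new kind of QMC point set.

The rational form obeys the same lower bound as long as its denominator is at most a fixed multiple of its mean. If arbitrary positive denominators and signed weights are allowed, it attains the exponent $\alpha$.

Our lower bounds are proved on the torus only, and the constants depend on $d$. The equal-weight centers come from an existence proof.

Section 2 fixes notation and states the two outside tools that we use. Section 3 contains the lower bound, two matching constructions, and the result on the rational form. Section 4 treats examples.

## 2. Preliminaries.

### 2.1. Target spaces.

Let $e_k(x)=e^{2\pi ik\cdot x}$. For $k,l\in\mathbb Z^d$, put

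$$\langle k\rangle:=\prod_{i=1}^d(1+|k_i|),\qquad k\vee l:=\big(\max\{|k_i|,|l_i|\}\big)_{i=1}^d,$$

and $\operatorname{Box}(k):=\{m\in\mathbb Z^d:|m_i|\le|k_i|\text{ for all }i\}$. The hyperbolic cross $\Gamma_R:=\{k:\langle k\rangle\le R\}$ satisfies

$$|\Gamma_R|\le C_dR\ln^{d-1}(2R),\qquad R\ge1.\tag{2.1}$$

**Definition 2.1** (admissible weight). *A function $\sigma:\mathbb Z^d\to(0,1]$ with $\sigma(0)=1$ is admissible if $\sigma(m)\ge\sigma(k)$ for all $m\in\operatorname{Box}(k)$, and $\sigma(k)\le A\langle k\rangle^{-\tau}$ for some $A\ge1$ and $\tau>1/2$.*

Let $H_\sigma$ be the space with norm $\|f\|_\sigma^2=\sum_k|\hat f(k)|^2/\sigma(k)^2$. Its unit ball is uniformly bounded and equicontinuous. The error of an operator $S$ is

$$e(S):=\sup_{\|f\|_\sigma\le1}\|f-Sf\|_2.$$

Let $N^{\rm all}(\varepsilon)$ be the least number of centers of a quasi-interpolant $Q$ with $e(Q)\le\varepsilon$. Let $N^{\rm eq}(\varepsilon)$ be the same minimum under the restriction $\omega_j=1/N$. We compare both with

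$$\mathcal N(\varepsilon):=\sup_{\substack{k,l\in\mathbb Z^d\\ \sigma(l)\ge\varepsilon}}\min\left\{\langle k\vee l\rangle,\ \max\{\langle k\rangle,\langle l\rangle\}\,\frac{\sigma(k)^2}{\varepsilon^2}\right\},\qquad0<\varepsilon\le1.\tag{2.2}$$

The two terms are the costs of two ways to keep a frequency $k$ from aliasing into a frequency $l$. The first is the cost of integrating $e_{k-l}$ exactly. The second is the cost of making the aliasing small by random cancellation.

Taking $k=0$ shows that $\langle l\rangle\le\mathcal N(\varepsilon)$ whenever $\sigma(l)\ge\varepsilon$. Since $\langle k\rangle\sigma(k)^2\le A^2$, we also have $1\le\mathcal N(\varepsilon)\le A^2\varepsilon^{-4}$.

### 2.2. Quadrature rules and Gram matrices.

For a real measure $\nu$, write $\nu(g)=\int g\,d\nu$ and $\hat\nu(m)=\nu(e_{-m})$. We identify the centers and weights in (1.1) with $\mu=\sum_j\omega_j\delta_{t_j}$. Then

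$$\widehat{Qe_k}(l)=\hat\psi(l)\,\hat\mu(l-k).\tag{2.3}$$

For a finite set $\Gamma\subset\mathbb Z^d$, let $u_\Gamma=(e_{-l})_{l\in\Gamma}$, a column vector of squared length $|\Gamma|$, and let

$$G_\Gamma(\nu):=\nu(u_\Gamma u_\Gamma^*)=\big(\hat\nu(l-k)\big)_{l,k\in\Gamma}.$$

We abbreviate $G_{\Gamma_R}$ to $G_R$. This matrix is linear in $\nu$, and positive semidefinite if $\nu\ge0$. Unmarked matrix norms are spectral norms.

### 2.3. Concentration and vector balancing.

The first lemma is taken from Tropp [20].

**LEMMA 2.2.** *Let $z>0$. Each of the following bounds holds with probability at least $1-2qe^{-z}$.*

(a) *If $Z_i$ are independent centered Hermitian $q\times q$ matrices with $\|Z_i\|\le b$ and $\|\sum\mathbb EZ_i^2\|\le v$, then $\|\sum Z_i\|\le\sqrt{2vz}+bz$.*

(b) *If $A_i$ are fixed Hermitian $q\times q$ matrices with $\|\sum A_i^2\|\le v$, and $y_i$ are independent standard normal variables, then $\|\sum y_iA_i\|\le\sqrt{2vz}$.*

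The second is Banaszczyk's theorem [2].

**LEMMA 2.3.** *Let $\mathcal K\subset\mathbb R^q$ be a convex body of standard Gaussian measure at least $1/2$. For finitely many vectors $v_i$ of Euclidean length at most $W$, there are signs such that $\sum\pm v_i\in5W\mathcal K$.*

## 3. The main results.

Throughout this section $\sigma$ is admissible. The letter $C$ denotes a constant whose value may change between occurrences.

### 3.1. Optimality.

We treat $Q$ and $Q^*$ together by allowing any continuous real normalizing function $r$ without zeros. Put $K(r):=\|r\|_\infty/\|r\|_1$. The choice $r=1$ gives $Q$, with $K=1$, and the choice $r=Q1$ gives $Q^*$.

**THEOREM 3.1** (lower bound for all kernels, centers, and weights). *Let $0<\varepsilon\le1$.*

(a) *If $Sf=Qf/r$ uses $N$ centers and $e(S)\le\varepsilon/(2K(r))$, then*
$$N\ge\frac{\mathcal N(\varepsilon)}{8K(r)+2\cdot3^d}.$$

(b) *Let $\psi$ be nonrandom, and let $\mu$ be random, with at most $N$ centers and weights summing to one. Suppose that $\mathbb E\|f-Qf\|_2^2\le\varepsilon^2/4$ whenever $\|f\|_\sigma\le1$. Then, for all $k,l$ with $\sigma(l)\ge\varepsilon$,*
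$$N\ge\frac{\min\{\langle k\vee l\rangle,\ \langle l\rangle\sigma(k)^2/\varepsilon^2\}}{8+2\cdot3^d}.$$

*Proof.* (a) Multiply $\psi$ and $r$ by a common constant so that $r>0$ and $\int r=1$. Then $\|r\|_2^2\le\|r\|_\infty=K$. Put
$$E_{lk}:=\hat\psi(l)\hat\mu(l-k)-\hat r(l-k).$$
By (2.3) and the inequality $\|Qf-rf\|_2\le K\|Sf-f\|_2$, the matrix $(E_{lk}\sigma(k))$ has norm at most $\varepsilon/2$. Its diagonal gives $|\hat\psi(l)\hat\mu(0)-1|\le1/2$ whenever $\sigma(l)\ge\varepsilon$. In particular $\hat\mu(0)\ne0$, and we may move a constant from $\mu$ to $\psi$ so that $\hat\mu(0)=1$.

Fix $k,l$ with $\sigma(l)\ge\varepsilon$, and let $V=\langle k\vee l\rangle$. For $l'\in\operatorname{Box}(l)$ we have $|\hat\psi(l')|\ge1/2$, so

$$|\hat\mu(l'-k')|^2\le8|\hat r(l'-k')|^2+8|E_{l'k'}|^2.\tag{3.1}$$

In the submatrix of $E$ indexed by $\operatorname{Box}(l)\times\operatorname{Box}(k)$, every row and every column has squared length at most $\varepsilon^2/(4\sigma(k)^2)$.

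Given $m\in\operatorname{Box}(k\vee l)$, obtain $k'_i$ by rounding $-m_i$ toward zero to a multiple of $1+|l_i|$. Then $k'\in\operatorname{Box}(k)$ and $l':=m+k'\in\operatorname{Box}(l)$. At most $3^dV/\langle l\rangle$ columns $k'$ arise in this way. Exchanging the roles of $k$ and $l$, we can instead represent all such $m$ as $l'-k'$ using at most $3^dV/\langle k\rangle$ rows. Summing (3.1) over the better of the two representations gives

$$\sum_{m\in\operatorname{Box}(k\vee l)}|\hat\mu(m)|^2\le8K+\frac{2\cdot3^d\,V\varepsilon^2}{\max\{\langle k\rangle,\langle l\rangle\}\,\sigma(k)^2}.\tag{3.2}$$

Now let $\Gamma=\{a:0\le a_i\le(k\vee l)_i\}$. The Hermitian matrix $G_\Gamma(\mu)$ has size $V$, trace $V$, and rank at most $N$. The Cauchy–Schwarz inequality for its eigenvalues yields

$$V^2\le N\sum_{a,b\in\Gamma}|\hat\mu(a-b)|^2\le NV\sum_{m\in\operatorname{Box}(k\vee l)}|\hat\mu(m)|^2.\tag{3.3}$$

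By (3.2) and (3.3), the minimum in (2.2) is at most $(8K+2\cdot3^d)N$. This proves (a).

(b) Take $r=1$. The diagonal entries $\hat\psi(l)-1$ are nonrandom, so (3.1) still holds. Testing with $f=\sigma(k')e_{k'}$ gives the column bounds in expectation. Hence (3.2) holds in expectation with $\langle l\rangle$ in place of the maximum. Inequality (3.3) holds for every realization, and the claim follows. ∎

*Remark* 3.2. Inequality (3.3) is the argument behind the Welch bound [21]. For the role of difference sets in the exact discretization of $L^2$ norms, see [8].

### 3.2. Regularization and matching upper bounds.

As in [12], we split the error into a convolution bias and a discretization error. We use the kernel

$$\psi_\varepsilon:=\sum_{\sigma(l)\ge\varepsilon}e_l,$$

in which $\varepsilon$ is the regularization parameter. The following property of a quadrature rule controls the discretization error.

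**Definition 3.3** (flat rule). *Let $M\ge2$ be a power of two, let $1\le n\le M$, and put $\vartheta_R:=\sqrt{R/n}+R/n$. A probability measure $\mu$ is $(n,M)$-flat if*

$$|\hat\mu(m)|\le M^{-3},\qquad m\in\Gamma_n\setminus\{0\},\tag{3.4}$$

$$\|G_R(\mu)-I\|\le\vartheta_R,\qquad R=1,2,4,\dots,M.\tag{3.5}$$

Good lattices satisfy the first condition, and independent random points satisfy the second. We need both at once, with not many more than $n$ centers.

**LEMMA 3.4** (bound of the error for a flat rule). *Let $\gamma=5+8/(\tau-1/2)$, and let $M$ be the least power of two with $M\ge\varepsilon^{-\gamma}$. Put $L=1+\log_2M$ and $n=2^{d+4}L^4\mathcal N(\varepsilon)$. If $\varepsilon\le\varepsilon_0(d,A,\tau)$, then $n\le M$, and every $(n,M)$-flat rule with the kernel $\psi_\varepsilon$ satisfies*
$$e(Q)\le3\varepsilon,\qquad e(Q^*)\le3\varepsilon,\qquad\|Q1-1\|_\infty\le\varepsilon.$$

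*Proof.* Write $\mathcal N=\mathcal N(\varepsilon)$ and $\Gamma=\{l:\sigma(l)\ge\varepsilon\}\subset\Gamma_{\mathcal N}$. Since $\mathcal N\le A^2\varepsilon^{-4}$, we have $|\Gamma|\le C\varepsilon^{-5}$, and $n\le M$ for small $\varepsilon$. The bias satisfies $\|f-\psi_\varepsilon*f\|_2\le\varepsilon\|f\|_\sigma$. The worst-case discretization error is the norm of the matrix
$$\big((\hat\mu(l-k)-\delta_{lk})\,\sigma(k)\big)_{l\in\Gamma,\ k\in\mathbb Z^d}.$$
Its columns with $\langle k\rangle>M$ have squared Hilbert–Schmidt norm at most
$$|\Gamma|\sum_{\langle k\rangle>M}\sigma(k)^2\le C\varepsilon^{-5}M^{-(\tau-1/2)}=o(\varepsilon^2).$$

Divide the remaining entries into at most $L^2$ nonempty blocks according to $2^{i-1}<\langle l\rangle\le2^i$ and $2^{j-1}<\langle k\rangle\le2^j$. In block $(i,j)$, put $R=2^{\max\{i,j\}}$ and call column $k$ *heavy* if $R\sigma(k)^2>2\mathcal N\varepsilon^2$.

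For an entry in a heavy column, the second term in (2.2) exceeds $\mathcal N$. Hence $\langle k\vee l\rangle\le\mathcal N$, and $\langle l-k\rangle\le2^d\mathcal N\le n$. By (3.4), all such entries together have Hilbert–Schmidt norm at most $|\Gamma_M|M^{-3}=o(\varepsilon)$.

Next, block $(i,j)$ of $(\hat\mu(l-k)-\delta_{lk})$ has norm at most $3\sqrt{R/n}$. For $R\le n$ this follows from (3.5). If $R>n$, then $j>i$, because $2^i\le2\mathcal N\le n$. The block is then an off-diagonal block of a positive semidefinite matrix, so its norm is at most
$$\|G_{2^i}(\mu)\|^{1/2}\|G_R(\mu)\|^{1/2}\le(3\cdot3R/n)^{1/2}.$$
The columns that are not heavy have $\sigma(k)\le\varepsilon\sqrt{2\mathcal N/R}$. Over all blocks they contribute at most $3L^2\varepsilon\sqrt{2\mathcal N/n}\le\varepsilon$.

Thus $e(Q)\le2\varepsilon+o(\varepsilon)$. Finally, (3.4) gives $\|Q1-1\|_\infty\le|\Gamma|M^{-3}=o(\varepsilon)$, so that $e(Q^*)\le2\varepsilon+o(\varepsilon)$ as well. ∎

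**Method 1: A reweighted Monte Carlo rule.** We split the sample into halves and let each half supply a control variate for the other. This is the device known in statistics as cross-fitting [7].

**PROPOSITION 3.5** (flat rules on random centers). *Let $0<\eta<1$, and let $N$ be even with $N\ge C_0\eta^{-2}n\ln^d(MN)$, where $C_0=C_0(d)$ is sufficiently large. With probability at least $1-1/N$, a set of $N$ independent uniform centers carries an $(n,M)$-flat rule with $|N\omega_j-1|\le\eta$ for all $j$.*

*Proof.* Let $\mu_X,\mu_Y$ be the empirical probability measures of the halves $X,Y$. Let $\lambda$ be Lebesgue measure, and put $\ell=\ln(MN)$. We apply Lemma 2.2(a) with $z=C\ell$ throughout, so that the total probability of failure is at most $1/N$. By (2.1),

$$|\Gamma_R|\,\ell/N\le c\,\eta^2R/n,\qquad1\le R\le M,\tag{3.6}$$

where $c$ can be made as small as we wish by increasing $C_0$. For $R=n$ and $R=1,2,4,\dots,M$, the lemma gives

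$$\|G_R(\mu_X)-I\|,\ \|G_R(\mu_Y)-I\|\le\vartheta_R/4.\tag{3.7}$$

In particular, these Gram matrices have spectrum in $[1/2,2]$ when $R\le n$.

Let $P_Y$ be the least squares projection, on the points $Y$, onto the polynomials with frequencies in $\Gamma_n$. Then
$$P_Yg(x)=\int a(x,y)g(y)\,d\mu_Y(y),\qquad a(x,y)=u_{\Gamma_n}(x)^*G_n(\mu_Y)^{-1}u_{\Gamma_n}(y).$$
The kernel $a$ is real, and
$$|a|\le2|\Gamma_n|,\qquad\int a^2\,d\mu_Y(y)\le2|\Gamma_n|,\qquad\int a^2\,dx\le4|\Gamma_n|,\qquad\|P_Yg\|_2^2\le2\mu_Y(|g|^2).$$
Define a signed measure on $Y$ by $\nu_Y(g)=(\lambda-\mu_X)(P_Yg)$, and define $\nu_X$ symmetrically. Put
$$\mu=\tfrac12(\mu_X+\nu_Y)+\tfrac12(\mu_Y+\nu_X).$$
Both brackets integrate $e_m$ exactly for $m\in\Gamma_n$. Hence $\mu$ has mass one and satisfies (3.4).

Condition on $Y$. The density of $\nu_Y$ with respect to $\mu_Y$ is $(\lambda-\mu_X)(a(\cdot,y))$. By the scalar case of Lemma 2.2(a) and (3.6), its modulus is at most $C\sqrt{|\Gamma_n|\ell/N}\le\eta$ at every $y\in Y$. The same holds for $\nu_X$, which proves the bound on the weights.

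Let $R\le n$, $q=|\Gamma_R|$, and $u=u_{\Gamma_R}$. Then $G_R(\nu_Y)=(\lambda-\mu_X)(F)$, where $F=P_Y(uu^*)$ is formed entrywise and is Hermitian. For a unit vector $v$,
$$\int|Fv|^2dx\le2q\,\mu_Y(|u^*v|^2)\le4q,$$
$$|F(x)v|\le\sqrt q\int|a(x,y)|\,|u(y)^*v|\,d\mu_Y(y)\le2\sqrt{q|\Gamma_n|}.$$
Conditionally on $Y$, Lemma 2.2(a) and (3.6) give
$$\|G_R(\nu_Y)\|\le C\sqrt{q\ell/N}+C\ell\sqrt{q|\Gamma_n|}/N\le\tfrac12\sqrt{R/n}.$$
The same bound holds for $\nu_X$. Together with (3.7), this proves (3.5) for $R\le n$.

For $R>n$, the inequalities $0\le\mu\le\mu_X+\mu_Y$ and (3.7) give $\|G_R(\mu)-I\|\le1+\vartheta_R/2\le\vartheta_R$. ∎

**Method 2: A QMC rule with equal weights.** Rounding the weights above would destroy (3.4). We instead deduce (3.4) from an exact condition on digits, and preserve that condition while rounding.

The link between digit conditions and high-order cubature is familiar from Kuperberg [16] and Dick [9]. Repeated vector balancing was used to design QMC points by Bansal and Jiang [3]. The idea of reserving a structure that absorbs the rounding errors comes from design theory; see Keevash [14].

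**PROPOSITION 3.6** (flat rules with equal weights). *Let $0<\delta<1$, and let $M\ge M_0(d,\delta)$ be a power of two. For every $1\le n\le M$ there is an $(n,M)$-flat rule with $N\le nM^\delta$ distinct centers and weights $1/N$.*

*Proof.* Fix an integer $p$ so large that $w:=\lceil3\sqrt p\,\rceil$ satisfies $d(w+2)+2\le\delta p/2$. Let $B$ be the least power of two with $B^p\ge M$, and put
$$D=2pd,\qquad s=\lceil\log_Bn\rceil+d(w+2),\qquad N=B^{s+1}.$$
Then $s\le D$, and $nB\le N\le nM^\delta$ for large $M$. In this proof, constants depend only on $d$ and $p$. The symbol $o(\cdot)$ refers to $B\to\infty$, uniformly in $n$ and in $R\in\{1,2,4,\dots,M\}$. We write $q=|\Gamma_R|\le CR\ln^{d-1}B$ and $u=u_{\Gamma_R}$.

We work on the grid of points having $2p$ base-$B$ digits in each coordinate. Identify it with $\Sigma^D$, where $\Sigma=\{0,\dots,B-1\}$. Let $\lambda$ now denote the uniform probability measure on this grid. Since $B^{2p}>2M$, we have $G_R(\lambda)=I$. Say that a measure has *strength $s$* if its marginals on all sets of at most $s$ digits agree with those of $\lambda$.

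*Step 1: A probability measure of strength $s$ satisfies (3.4).* Let $m\in\Gamma_n\setminus\{0\}$, and let $j_i\ge0$ be the least integer with $|m_i|\le B^{j_i}$. The function $e_m$ is a product of unimodular factors, one for each digit. For $b\ge1$, the factor belonging to digit $j_i+1+b$ of coordinate $i$ has the form $1+\zeta_{i,b}$, with $|\zeta_{i,b}|\le2\pi B^{-b}$.

Expand these factors. This gives at most $2^D$ terms, indexed by sets $U$ of pairs $(i,b)$. Since $\sum_i(j_i+1)\le\log_Bn+2d$, a term with $|U|\le dw$ depends on at most $s$ digits. It therefore has the same integral as under $\lambda$.

If $|U|>dw$, some coordinate contributes more than $w$ distinct values of $b$. Their sum is at least $w^2/2\ge4p$, so the term is bounded by $CB^{-4p}\le CM^{-4}$. Since $\lambda(e_m)=0$, inequality (3.4) follows for large $M$.

*Step 2: An integer correction operator.* Make $\Sigma$ a tree with root $0$ by giving each $a\ge1$ the parent $a'=\lfloor a/2\rfloor$. Its degrees are at most $3$ and its depth is at most $\log_2B$. Write $a\preceq b$ if $a$ lies on the path from $b$ to the root, endpoints included.

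For each set $S$ of at most $s$ digit positions and each $a\in(\Sigma\setminus\{0\})^S$, define a function and a signed measure by
$$\phi_{S,a}(x)=\prod_{i\in S}\mathbb 1[a_i\preceq x_i],\qquad g_{S,a}=\Big(\bigotimes_{i\in S}(\delta_{a_i}-\delta_{a_i'})\Big)\otimes\delta_{z(S,a)}.$$
Here $z(S,a)$ specifies the digits outside $S$ and will be chosen in Step 3. The functions $\phi_{S,a}$ span the same space $\mathcal V$ as the functions of at most $s$ digits. Put $\Phi\nu=(\nu(\phi_{S,a}))_{S,a}$. Then $\nu$ has strength $s$ exactly when $\Phi\nu=\Phi\lambda$.

We have $g_{S,a}(\phi_{S',b})=0$ unless $S\subset S'$, and $g_{S,a}(\phi_{S,b})=\delta_{ab}$. Let $\mathsf gc=\sum c_{S,a}g_{S,a}$. It follows that $\Phi\mathsf g=I+T$, where $T$ is an integer matrix with $T^{s+1}=0$. Define
$$\Pi=\mathsf g\sum_{j=0}^s(-T)^j\,\Phi,\qquad\beta=\sum_{S,a}|g_{S,a}|,\qquad Z=\operatorname{supp}\beta.$$
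The measure $\beta$ is integer valued, so $\beta\ge1$ on $Z$. The operator $\Pi$ has three properties:

- $\Phi\Pi=\Phi$, and $\Pi\nu$ is always supported in $Z$.
- $\Pi\nu$ is integer valued whenever $\Phi\nu$ is an integer vector.
- $1+\|\Pi\delta_x\|_1\le W:=C\ln^CB$ for all $x$.

The last holds because the $\ell^1$ operator norms of $\mathsf g$ and $\Phi$ are at most $2^s$ and $(1+\log_2B)^D$.

*Step 3: A flat measure that contains a multiple of $\beta$.* Let $\mathsf P$ be the orthogonal projection onto $\mathcal V$ in $L^2(\lambda)$. It acts on measures through their densities. If $\mathsf P_S$ is the conditional expectation given the digits in $S$, the ANOVA decomposition reads

$$\mathsf P=\sum_{|S|\le s}\ \sum_{S'\subset S}(-1)^{|S\setminus S'|}\,\mathsf P_{S'}.\tag{3.8}$$

Choose the $z(S,a)$ independently and uniformly. The density of $\mathbb E\beta$ is then $\sum_{|S|\le s}B^{|S|}\prod_{i\in S}\deg(x_i)$. It belongs to $\mathcal V$ and is at most $CB^s$.

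Consider a cell obtained by fixing the digits in a set $S$ with $|S|\le s$. Its $\beta$-mass is a sum of independent variables in $[0,2^s]$, with total mean at most $CB^{s-|S|}$. By Lemma 2.2(a) and a union bound, with probability at least $3/4$ every such cell has mass at most $CB^{s-|S|}\ln B$. In that case (3.8) gives

$$|\mathsf P\beta|\le C(B^s\ln B)\,\lambda.\tag{3.9}$$

Let $F=(I-\mathsf P)(uu^*)$, formed entrywise. Then
$$G_R(\beta-\mathsf P\beta)=\beta(F)=\sum_{S,a}|g_{S,a}|(F)$$
is a sum of independent Hermitian matrices. Its mean is zero, since $F$ is orthogonal to $\mathcal V$. By (3.8), each summand has norm at most $Cq$. For a unit vector $v$ we have $\lambda(|Fv|^2)\le\lambda(|uu^*v|^2)=q$, and hence
$$\sum_{S,a}\mathbb E\,\big|\,|g_{S,a}|(F)\,v\big|^2\le2^s(\mathbb E\beta)(|Fv|^2)\le CB^sq.$$
Apply Lemma 2.2(a) to the centered summands. With probability at least $3/4$, for all $R$,

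$$\|G_R(\beta-\mathsf P\beta)\|\le C\big(\sqrt{qB^s\ln B}+q\ln B\big).\tag{3.10}$$

Fix a choice of the $z(S,a)$ satisfying (3.9) and (3.10). Let $J=\lceil\sqrt B\,\rceil$, and put
$$\nu_0=\lambda-\frac JN\mathsf P\beta,\qquad\mu_0=\nu_0+\frac JN\beta.$$
Since $N=B^{s+1}$ and $B^s\ge n$, we obtain for large $B$

$$0\le\nu_0\le2\lambda,\qquad\Phi\mu_0=\Phi\lambda,\qquad\|G_R(\mu_0)-I\|=o(\vartheta_R).\tag{3.11}$$

The counting measure $\mathbb 1_Z$ is at most $N\mu_0$, so

$$\|G_R(\mathbb 1_Z)\|\le N(1+\vartheta_R).\tag{3.12}$$

*Step 4: Rounding.* By (3.8), the masses of $\nu_0$ are dyadic rationals. We round them one binary place at a time.

Suppose that $\nu\ge0$ has masses in $h\mathbb Z$, where $h<1/N$ is a power of two, and that

$$\|G_R(\nu)\|\le2+\vartheta_R\quad\text{for all }R.\tag{3.13}$$

Let $O$ be the set on which $\nu/h$ is odd. Since $\mathbb 1_O\le\nu/h$, inequalities (3.12) and (3.13) show that $G_R(\mathbb 1_O)$ and $G_R(\mathbb 1_Z)$ have norm at most $2(1+\vartheta_R)/h$.

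Regard vectors as measures. Let $\mathcal K$ consist of the pairs $(y,y')\in\mathbb R^O\oplus\mathbb R^Z$ whose entries are at most $C\sqrt{\ln B}$ in modulus and which satisfy
$$\|G_R(y)\|,\ \|G_R(y')\|\le C\sqrt{q(1+\vartheta_R)h^{-1}\ln B}\quad\text{for all }R.$$
Because $(uu^*)^2=q\,uu^*$, Lemma 2.2(b) and a union bound show that this convex body has Gaussian measure at least $1/2$ for a suitable $C$.

Apply Lemma 2.3 to the vectors $(\delta_x,\Pi\delta_x)$, $x\in O$. It gives a measure $\xi=h\sum_{x\in O}\pm\delta_x$ with

$$\|\Pi\xi\|_\infty\le ChW\sqrt{\ln B},\qquad\|G_R(\xi)\|,\ \|G_R(\Pi\xi)\|\le CW\sqrt{hq(1+\vartheta_R)\ln B}.\tag{3.14}$$

The measure $\nu+\xi$ is nonnegative and has masses in $2h\mathbb Z$.

Start from $\nu_0$ and repeat this operation. The bounds in (3.14) form geometric series in $h$. Since $N\ge nB$ and $(R/n)(1+\vartheta_R)\le\vartheta_R^2$, the matrix bounds sum to at most
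$$CW\sqrt{q(1+\vartheta_R)N^{-1}\ln B}=o(\vartheta_R).$$
As $\|G_R(\nu_0)\|\le2$, hypothesis (3.13) persists at every stage. We end with a measure $\nu_*\ge0$ whose masses lie in $N^{-1}\mathbb Z$.

*Step 5: Absorption.* Put
$$\mu=\nu_*+\frac JN\beta-\Pi(\nu_*-\nu_0).$$
Then $\Phi\mu=\Phi\mu_0=\Phi\lambda$, so $\mu$ has strength $s$ and mass one. The last term is supported in $Z$, and by (3.14) its entries are at most $CW\sqrt{\ln B}/N\le J/N$ in modulus. Hence $\mu\ge0$.

The entries of $\Phi\lambda$ lie in $B^{-s}\mathbb Z$, so
$$N\Phi(\nu_*-\nu_0)=\Phi(N\nu_*)+J\Phi\beta-N\Phi\lambda$$
is an integer vector. Therefore $N\mu$ is integer valued, and $\mu$ is an equal-weight rule on $N$ centers counted with multiplicity.

Step 1 gives (3.4). From (3.11) and (3.14) we get $\|G_R(\mu)-I\|=o(\vartheta_R)$. Both flatness conditions thus hold strictly, so repeated centers can be separated by a small perturbation. ∎

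Combining these results gives the main theorem.

**THEOREM 3.7** (complexity of quasi-interpolation). *Let $\sigma$ be admissible, and let $0<\delta<1$. For all sufficiently small $\varepsilon$,*

$$\frac{\mathcal N(2\varepsilon)}{8+2\cdot3^d}\le N^{\rm all}(\varepsilon)\le C\,\mathcal N(\varepsilon/3)\ln^{d+4}(1/\varepsilon),\tag{3.15}$$

$$N^{\rm all}(\varepsilon)\le N^{\rm eq}(\varepsilon)\le\varepsilon^{-\delta}\,\mathcal N(\varepsilon/3).\tag{3.16}$$

*Here $C$ depends only on $d$, $A$, and $\tau$. The upper bound in (3.15) is attained, with high probability, on independent uniform centers with positive weights. Both upper bounds are also attained by $Q^*$, with $\|Q1-1\|_\infty\le\varepsilon$.*

*Proof.* The lower bound is Theorem 3.1(a) with $r=1$. For the upper bounds, apply Lemma 3.4 with $\varepsilon/3$, so that $n\le C\mathcal N(\varepsilon/3)\ln^4(1/\varepsilon)$. Then use Proposition 3.5 with $\eta=1/2$, or Proposition 3.6 with $\delta/(2\gamma)$ in place of $\delta$. In the first case, $\ln(MN)\le C\ln(1/\varepsilon)$ because $\mathcal N(\varepsilon/3)\le C\varepsilon^{-4}$. ∎

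### 3.3. The unrestricted rational form.

The bound on $K(r)$ in Theorem 3.1 cannot be dropped, as the next result shows.

**THEOREM 3.8** (universality of the rational form). *Let $\mathcal Af=\sum_{j=1}^Nf(t_j)a_j$, where the $a_j$ are real continuous functions with $\sum_ja_j=1$. For every $\eta>0$ there is a rational quasi-interpolant with $2N$ centers, weights $1$ and $-1/2$, a continuous kernel, and a positive denominator, such that*
$$\|Q^*f-\mathcal Af\|_2\le\eta\|f\|_\sigma,\qquad f\in H_\sigma.$$

*Proof.* By equicontinuity we may assume that the $t_j$ have rational coordinates. Choose distinct primes $T_1,\dots,T_N\ge T$, and integers $p_i$ with $p_i\equiv\delta_{ij}\pmod{T_j}$. Let $m$ be a large multiple of the common denominator of the $t_j$. Put
$$\xi_i(x)=mp_ix_1\in\mathbb T,\qquad\theta_j=\big(1/(mT_j),0,\dots,0\big).$$
Then $\xi_i(t_j)=0$ and $\xi_i(\theta_j)=\delta_{ij}/T_j$.

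On $\mathbb T$, define
$$U_jg(z)=g(z)-\tfrac12g(z-1/T_j),\qquad b_j(z)=\max\{0,\,1-T_j\operatorname{dist}(z,\mathbb Z)\}.$$
Since $U_j^{-1}g=\sum_{i\ge0}2^{-i}g(\cdot-i/T_j)$, the functions $v_j=U_j^{-1}b_j$ and $w_j=U_j^{-1}v_j$ are continuous and strictly positive. Regard $b_j,v_j,w_j$ as functions on $\mathbb T^d$ by composing them with $\xi_j$. With $v=\prod_jv_j$, put
$$\psi(y)=v(y)\Big(\Lambda+\sum_i\frac{w_i(y)}{v_i(y)}\,a_i(y+t_i)\Big),\qquad\Lambda=\sum_i\|w_i/v_i\|_\infty\|a_i\|_\infty.$$
Give $t_j$ the weight $1$, and give $t_j+\theta_j$ the weight $-1/2$.

Translation by $t_j$ fixes all $v_i$ and $w_i$, and translation by $\theta_j$ fixes those with $i\ne j$. Their upper and lower bounds do not depend on $m$. Since $\theta_j\to0$ as $m\to\infty$, we obtain, uniformly in $x$ and in $\|f\|_\sigma\le1$,
$$Qf=v\Big(\mathcal Af+\sum_jc_jf(t_j)\Big)+o(1),\qquad c_j=\frac{b_j}{v_j}\Big(\Lambda+\sum_{i\ne j}\frac{w_i}{v_i}\,a_i(\cdot-t_j+t_i)\Big)\ge0.$$
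Hence $Q1>0$ for large $m$, and
$$Q^*f=\frac{\mathcal Af+\sum_jc_jf(t_j)}{1+\sum_jc_j}+o(1).$$
The quotient is a convex combination of $\mathcal Af(x)$ and the values $f(t_j)$, so it is bounded independently of $T$ and $m$. It equals $\mathcal Af$ outside the supports of the $b_j$, whose union has measure at most $2N/T$. Choose first $T$ and then $m$ large. ∎

*Remark* 3.9. These kernels oscillate rapidly and are not proposed for computation. The theorem shows that any lower bound for $Q^*$ beyond those for general linear algorithms must restrict the scheme.

## 4. Examples.

**Example 1: Isotropic smoothness.** Let $\sigma(k)=(1+|k|_\infty)^{-m}$ with $m>d/2$. If $\sigma(k)\ge\varepsilon$, the first term in (2.2) is at most $\varepsilon^{-d/m}$. Otherwise the second term is. Taking $k=0$ gives the reverse estimate, so $\mathcal N(\varepsilon)\asymp\varepsilon^{-d/m}$. Theorem 3.7 recovers the classical exponent $m/d$, and the form (1.1) loses nothing in the exponent.

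**Example 2: Mixed smoothness.** Let $\sigma(k)=\langle k\rangle^{-\alpha}$.

**THEOREM 4.1** (the exact exponent). *Let $d\ge2$ and $\alpha>1/2$, and let $\kappa$ be given by (1.2).*

(a) *Every $Q$ with $N$ centers satisfies $e(Q)\ge cN^{-\kappa}$, where $c=c(d,\alpha)>0$. The same holds for $Q^*$ if $K(Q1)\le K$, with $c$ depending also on $K$.*

(b) *The same lower bound holds for the worst-case root mean squared error of $Q$ if the kernel is nonrandom and the rule is random, with at most $N$ centers and weights summing to one.*

(c) *For all large $N$ there is a $Q$ with at most $N$ centers and positive weights such that $e(Q)\le C(\ln^{d+4}N/N)^\kappa$. For every $\delta>0$ there is one with equal weights such that $e(Q)\le C_\delta N^{-\kappa+\delta}$.*

*Proof.* Put $R=\varepsilon^{-1/\alpha}$ and $\rho=\varepsilon^{-2/(2\alpha+1)}\le R$. Then $R\rho=\varepsilon^{-1/\kappa}$ and $\rho^{-2\alpha}\varepsilon^{-2}=\rho$.

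Suppose that $\sigma(l)\ge\varepsilon$, so that $\langle l\rangle\le R$. If $\langle k\rangle\le\rho$, then $\langle k\vee l\rangle\le\langle k\rangle\langle l\rangle\le R\rho$. If $\langle k\rangle>\rho$, the second term in (2.2) is at most $R\rho$, because $x\mapsto\max\{x,R\}x^{-2\alpha}$ is decreasing. Thus $\mathcal N(\varepsilon)\le\varepsilon^{-1/\kappa}$, and (c) follows from Theorem 3.7.

Conversely, take $l=(\lfloor R\rfloor-1,0,\dots,0)$ and $k=(0,\lfloor\rho\rfloor-1,0,\dots,0)$. Then
$$\sigma(l)\ge\varepsilon,\qquad\langle k\vee l\rangle\ge R\rho/4,\qquad\langle l\rangle\sigma(k)^2\varepsilon^{-2}\ge R\rho/2.$$
Theorem 3.1 now gives (a) and (b). ∎

*Remark* 4.2. For $\alpha=1$ the exponent is $3/5$ in every dimension $d\ge2$. Part (b) applies to the algorithm of [6] with any fixed index set, so its exponent is sharp. On the other hand, Smolyak's algorithm reproduces constants and has order $N^{-\alpha}$ up to logarithms [11]. By Theorem 3.8, the unrestricted rational form has that order too.

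**Example 3: Halton points and digital nets.** Call $N$ centers *$b$-resonant* if there are unimodular functions $g_1,g_2$ on $[0,1)$ with the following properties:

- Each $g_i$ is constant on the intervals $[a/q_i,(a+1)/q_i)$, for some integer $q_i\le b\sqrt N$.
- At least one of $g_1,g_2$ has mean zero.
- $|g_1(t_{j,1})-g_2(t_{j,2})|\le1/2$ at every center.

The first $N$ Halton points are resonant, with $b$ depending only on the first two bases. Let $q_i$ be the least power of the $i$th base with $q_i\ge4\sqrt N$. The intervals in coordinate $i$ correspond bijectively to the residues of the index $j$ modulo $q_i$. Choose integers with $a_1q_2-a_2q_1=1$, and let $g_i=e^{2\pi\sqrt{-1}\,a_ij/q_i}$ on the interval corresponding to $j$. Both functions have mean zero. At the centers they differ by at most $2\pi N/(q_1q_2)<1/2$.

A digital net with $N=b^m$ points in a prime base $b$ is $b$-resonant. Indeed, the first $\lfloor m/2\rfloor+1$ digits of two coordinates give more than $m$ linear forms on $\mathbb F_b^m$. A linear relation among them yields two Walsh functions, not both constant, that agree on the net.

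Resonance is preserved by every scrambling that permutes the elementary intervals of each coordinate. Scrambled Sobol′ nets and scrambled Halton points are therefore included.

**THEOREM 4.3** (bound for classical QMC centers). *In the setting of Theorem 4.1, every $Q$ with $N$ centers that are $b$-resonant, nonnegative weights, and an arbitrary kernel satisfies $e(Q)\ge c(\alpha,b)N^{-\alpha/2}$.*

*Proof.* Let $R=\lceil Tb\sqrt N\,\rceil$, where $T$ is a large absolute constant, and suppose that $e(Q)\le R^{-\alpha}/5$. Let $\Gamma$ consist of the frequencies of modulus less than $R$ on the first two axes, and let $\Psi=\operatorname{diag}(\hat\psi(l))_{l\in\Gamma}$.

By (2.3), $\|\Psi G_\Gamma(\mu)-I\|\le1/5$. After normalizing $\hat\mu(0)=1$, the diagonal gives $\|\Psi-I\|\le1/5$. Hence $\|G_\Gamma(\mu)-I\|\le1/2$, that is,

$$\tfrac12\|p\|_2^2\le\mu(|p|^2)\le\tfrac32\|p\|_2^2\tag{4.1}$$

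for all polynomials $p$ with frequencies in $\Gamma$. Testing with translates of a univariate Dirichlet kernel shows that the first two marginals of $\mu$ give mass at most $C/R$ to each interval of length $1/R$.

Let $p_i$ be the Fejér mean of $g_i$ of degree $R-1$. Then
$$|g_i(x)-p_i(x)|\le\min\big\{2,\ \big(R\operatorname{dist}(x,q_i^{-1}\mathbb Z)\big)^{-1}\big\}.$$
So $|g_i-p_i|^2$ has integral at most $Cq_i/R\le C/T$, both for Lebesgue measure and for the $i$th marginal of $\mu$. Since $g_1(x_1)$ and $g_2(x_2)$ are orthonormal, the polynomial $p(x)=p_1(x_1)-p_2(x_2)$ satisfies
$$\|p\|_2\ge\sqrt2-CT^{-1/2},\qquad\mu(|p|^2)^{1/2}\le\tfrac12+CT^{-1/2}.$$
For large $T$ this contradicts (4.1). ∎

With nonnegative weights, these classical point sets are thus worse, by a power of $N$, than both the reweighted random centers of Proposition 3.5 and the equal-weight centers of Proposition 3.6.
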